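# A Short Proof of Convergence and Asymptotic Agreement for Asynchronous Stochastic Algorithms with a Uniform Contractive Limit

Claude

*Autonomous unpublished manuscript*

Abstract—**We give a short proof of the theorems of Li and Başar on the convergence and asymptotic agreement of asynchronous stochastic algorithms. The processors communicate infinitely often, with no bound on delays, and their update operators converge to a max-norm contraction. This convergence is taken to be uniform, as in the original proof; an example shows that pointwise convergence is insufficient. Convergence of the algorithm follows from one scalar inequality. Agreement, meaning that every processor knows the limit, then follows from convergence alone. For additive algorithms with perfect recall, in which the estimates enter through continuous left-invertible maps, equality of the limiting estimates is read off the fixed-point equation.**

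## I. Introduction

Suppose that $K$ processors jointly seek a fixed point. Each updates one component, using its own observations and possibly outdated copies of the other components. As observations accumulate, the update rules change. Two questions arise: do the iterates converge, and does every processor come to know their limit?

For a fixed update rule, the first question was treated by Chazan and Miranker [2], Baudet [3], and Bertsekas [4]. The second goes back to Aumann [5]. Borkar and Varaiya [6] answered it for processors that exchange conditional expectations, and Tsitsiklis and Athans [7] for processors with a common cost.

Li and Başar [1] addressed both questions without a common cost. They proved convergence when the update operators approach a random contraction [1, Theorem 2], and built on this their main result, convergence to an agreement for algorithms of additive form [1, Theorem 3]. Their argument has four stages:

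1. Divide time into rounds by stopping times, and show by a double induction that an auxiliary time-invariant run contracts in each round.
2. Compare the actual run with the auxiliary one along a subsequence.
3. Reconstruct the senders' individual estimates from their messages.
4. Apply the agreement theorem of [6] to the reconstructed estimates.

Later work supplies tools for the first two stages. The nested-set method is presented in [8] and [9], and perturbed linear iterations are studied in [10]. Closest to our treatment are two reductions to scalar inequalities. Bernstein and Dall'Anese [11, Theorem 2] allow inexact, time-varying operators but require bounded delays. Feyzmahdavian and Johansson [12, Lemma 3.2] allow unbounded delays but have no perturbation term. For the agreement part of the theorem, we know of no earlier proof other than that of [1].

The proof given here needs none of the four stages. For convergence, we show that the errors are bounded and that their upper limit satisfies $L\le\alpha L$, where $\alpha<1$. This device is folklore in the study of delay inequalities, and we claim no novelty for it.

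The main simplification is to *pass to the limit before decoding any message*. Each processor's copy of the whole decision vector converges to the fixed point, so each processor knows that point. The fixed-point equation then reveals all the limiting estimates at once. The principle that a limit of observed quantities is known to the observer comes from the agreement literature, as does our last step, the tower property [6], [13, Ch. 3]. We apply that principle to the decision vector instead of the estimates. Besides shortening the proof, this removes several hypotheses of [1].

Section II describes the model. Section III proves convergence, and Section IV proves agreement. Section V contains concluding remarks, and the Appendix proves a routine measurability lemma.

## II. The Model of Distributed Computation

We use the model of [1]. Let $(\Omega,F,P)$ be a complete probability space, with all sub-$\sigma$-fields augmented by the null sets. Let $U^1,\dots,U^K$ be Banach spaces, and give $U=\prod_i U^i$ the max-norm
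$$\|u\|=\max_i\|u^i\|_i .$$
Random elements of Banach spaces are, as usual, Borel measurable and a.s. separably valued. Their measurability with respect to a given $\sigma$-field is preserved by finite tuples, continuous maps, and a.s. limits.

Processor $Pi$ computes values $u^i_1,u^i_2,\dots\in U^i$ at random times $t^i_1<t^i_2<\cdots$. A message contains the sender's latest value, and may relay the sender's copies of other components. As is implicit in [1], a bounded time interval a.s. contains only finitely many computations and messages.

Let $\eta^i_t$ be the content of $Pi$'s memory at time $t$, and let $F^i_n$ be the $\sigma$-field generated by that memory at time $t^i_n$. For its $n$th computation, $Pi$ reads from memory an *input vector* $y^i_n\in U$. Its $j$th component is the most recently computed of those earlier values of $Pj$ that are available to $Pi$. If there is none, it is $Pi$'s initial guess for that component, which is arbitrary. The asynchronous distributed algorithm (ADA) is
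$$u^i_n=\Psi^i_{t^i_n}\big(y^i_n,\eta^i_{t^i_n}\big). \tag{2.1}$$

*Assumption A1:* Each $t^i_n$ is an a.s. finite stopping time for the information of $Pi$.

*Assumption A2:* Almost surely, for all $i\ne j$, $Pj$ communicates to $Pi$ infinitely often, either directly or through relays that forward the $j$th component infinitely often.

Two properties of the input vectors drive the proofs.

**(P1)** *Inputs are known:* $y^i_n$ is $F^i_n$-measurable.

**(P2)** *Inputs are renewed:* almost surely, for all $i,j$ and all large $n$, the $j$th component of $y^i_n$ is $u^j_m$, where $m=m^{ij}(n)\to\infty$ as $n\to\infty$.

Property (P1) holds because $Pi$ reads $y^i_n$ from its own memory. For (P2), the index $m^{ij}(n)$ is nondecreasing in $n$, and equals $n-1$ when $j=i$. On a direct link it is unbounded, because arbitrarily late messages carry the sender's latest value. Unboundedness passes along each relay link in the same way.

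Let $F^i_\infty=\sigma\big(\bigcup_nF^i_n\big)$ and $F_\infty=\bigcap_iF^i_\infty$.

*Definition 2.1 ([1]):* The ADA *converges to an agreement* if each sequence $\{u^j_n\}$ converges a.s. and its limit is $F^i_\infty$-measurable for every $i$, that is, $F_\infty$-measurable. □

*Example 2.1:* Best-response iteration in the quadratic stochastic games of [1] has the form
$$u^i_n=(Ay^i_n)^i+G^iE(x\mid F^i_n), \tag{2.2}$$
where $A$ and $G^i$ are matrices and $x$ is an integrable random state of nature. □

## III. Convergence of the General ADA

*Definition 3.1:* A map $\Psi:U\times\Omega\to U$, measurable in $\omega$, is a *random contraction* if, for almost every $\omega$, the map $\Psi(\cdot,\omega)$ has a Lipschitz constant $\alpha(\omega)<1$. □

One null set thus serves for all arguments, as is also needed in [1], where $\Psi$ is evaluated at random points. By Banach's theorem, $\Psi(\cdot,\omega)$ has a unique fixed point $u^*(\omega)$. Define the *residuals*
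$$\delta^i_n=\|u^i_n-\Psi^i(y^i_n,\omega)\|_i . \tag{3.1}$$
The following result contains [1, Theorem 2].

*Theorem 1:* Let A1 and A2 hold, and let $\Psi$ be a random contraction in the max-norm. The ADA converges a.s. to $u^*$ if and only if $\delta^i_n\to0$ a.s. for every $i$. In particular, it does so if
$$\lim_{t\to\infty}\ \sup_{u\in U}\|\Psi^i_t(u,\eta^i_t)-\Psi^i(u,\omega)\|_i=0\quad\text{a.s., for every } i. \tag{3.2}$$

*Proof:* Condition (3.2) gives $\delta^i_n\to0$, since $t^i_n\to\infty$. Suppose then that the residuals tend to zero. Fix $\omega$ outside the exceptional null sets, and put $e^i_n=\|u^i_n-u^{*i}\|_i$. Since $u^{*i}=\Psi^i(u^*,\omega)$,
$$e^i_n\le\alpha\,\|y^i_n-u^*\|+\delta^i_n . \tag{3.3}$$

Choose a finite $M$ that bounds the errors of the initial guesses and all the numbers $\delta^i_n/(1-\alpha)$. If the inputs of a computation have errors at most $M$, then by (3.3) its output has error at most $\alpha M+(1-\alpha)M=M$. By induction over the computations in chronological order, all errors are at most $M$. Hence
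$$L:=\max_i\limsup_{n\to\infty}e^i_n<\infty .$$
By (P2), $\limsup_n\|y^i_n-u^*\|\le L$. Taking upper limits in (3.3) gives $L\le\alpha L$, so $L=0$.

Conversely, if the ADA converges to $u^*$, then $y^i_n\to u^*$ by (P2). The residuals then tend to zero by continuity of $\Psi(\cdot,\omega)$. □

*Remark 3.1:* The hypothesis in [1] is printed as "$\limsup\|\cdots\|=0$ for all $u$." The proof there, at and just before (3.7), chooses a single time after which the difference is small for all $u$. It therefore uses the hypothesis in the sense (3.2). Since the residual condition is also necessary, Theorem 1 covers every run that converges to $u^*$. The pointwise reading would make the statement false, as the next example shows. □

*Example 3.1:* Let $K=2$ and $U^1=U^2=R$, with nothing random. Let $P1$ compute at times $1,3,5,\dots$ and $P2$ at times $2,4,6,\dots$, each result reaching the other processor for the next computation. Take all initial guesses equal to $4$, and
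$$\Psi^i_t(u)=2\max\{u^j-t,\,0\},\qquad j\ne i .$$
These operators tend to the contraction $\Psi=0$ pointwise, and even uniformly on bounded sets. Yet the value computed at time $t$ is $2t+4$, because $2\big((2t+2)-t\big)=2t+4$. □

*Remark 3.2:* Convergence of the operators at the single point $u^*$ does suffice if the maps $\Psi^i_t(\cdot,\eta^i_t)$ share a Lipschitz constant $\alpha(\omega)<1$ (compare the synchronous theory in [14]). Indeed, (3.3) then holds with $\delta^i_n$ replaced by $\|\Psi^i_{t^i_n}(u^*,\eta^i_{t^i_n})-u^{*i}\|_i$, and the rest of the proof is unchanged. The proof also covers synchronous iteration in an arbitrary norm: take $K=1$ and $y_n=u_{n-1}$. □

## IV. Asymptotic Agreement

Let $x$ be a random element of a Banach space $X$, with $E\|x\|<\infty$. Put
$$\xi^i_n=E(x\mid F^i_n),\qquad \xi^i=E(x\mid F^i_\infty).$$
The additive ADA is
$$u^i_n=T^i_{t^i_n}(y^i_n)+Q^i(\xi^i_n), \tag{4.1}$$
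where $T^i_t:U\to U^i$ and $Q^i:X\to U^i$ are nonrandom, possibly nonlinear, operators. Write $Q(\xi)=(Q^1(\xi^1),\dots,Q^K(\xi^K))$.

*Assumption A3 (perfect recall):* $F^i_n\subset F^i_{n+1}$ for all $i$ and $n$.

We use the martingale convergence theorem in the following form [15, Sec. 3.3]. If $x$ is Bochner integrable and the $\sigma$-fields $H_n$ increase, then $E(x\mid H_n)\to E\big(x\mid\sigma(\bigcup_nH_n)\big)$ a.s. This holds in every Banach space.

The main theorem is the following.

*Theorem 2:* Let A1–A3 hold, and let each $Q^i$ be continuous. Suppose that there is a nonrandom max-norm contraction $T$ on $U$ such that
$$\lim_{n\to\infty}\ \sup_{u\in U}\|T^i_{t^i_n}(u)-T^i(u)\|_i=0\quad\text{a.s., for every } i, \tag{4.2}$$
or merely such that this difference tends to zero a.s. along $u=y^i_n$. Then:

a) the ADA (4.1) converges a.s. to the unique solution $u^*$ of $u=T(u)+Q(\xi)$;

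b) this limit is an agreement;

c) for each $j$ such that $Q^j$ is left invertible, $\xi^j=E(x\mid F_\infty)$ a.s. □

*Remark 4.1:* Parts a) and b) are the assertions of [1, Theorem 3]. Part c) is the further conclusion reached in its proof. That theorem also assumes that:

- every $Q^i$ is left invertible;
- each message carries all components other than the recipient's;
- the event that one processor communicates to another infinitely often is known to both in the limit.

We need the first assumption only for c), and the other two not at all. Remark 3.1 applies to (4.2) as well. With $T^i_t=\Psi^i_t$, $x=0$, and each $Q^i$ the identity, Example 3.1 satisfies all hypotheses of [1, Theorem 3] under the pointwise reading. □

The proof rests on the following observation.

*Lemma 4.1:* Under A1 and A2, any ADA (2.1) that converges a.s. converges to an agreement.

*Proof:* Let $u^*$ be the limit, and fix $i$. By (P2), $y^i_n\to u^*$ a.s. By (P1), every $y^i_n$ is $F^i_\infty$-measurable. Hence so is $u^*$. □

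*Proof of Theorem 2:* The map $\Psi(u,\omega)=T(u)+Q(\xi(\omega))$ is a random contraction, and its residuals satisfy
$$\delta^i_n\le\|T^i_{t^i_n}(y^i_n)-T^i(y^i_n)\|_i+\|Q^i(\xi^i_n)-Q^i(\xi^i)\|_i .$$
The first term tends to zero a.s. by hypothesis. The second does so by martingale convergence and continuity of $Q^i$. Theorem 1 gives a), and Lemma 4.1 gives b).

By b), the right-hand side of
$$Q^j(\xi^j)=u^{*j}-T^j(u^*) \tag{4.3}$$
is $F_\infty$-measurable. If $Q^j$ is left invertible, then $\xi^j$ is $F_\infty$-measurable too. (This is immediate for a Borel left inverse; Lemma A.1 covers an arbitrary one.) Since $F_\infty\subset F^j_\infty$, the tower property gives
$$\xi^j=E(\xi^j\mid F_\infty)=E(x\mid F_\infty). \qquad\square$$

*Corollary 1:* In Example 2.1, let A1–A3 hold, and let $\|A\|<1$ in the operator norm induced by the max-norm. Whatever the ranks of the $G^j$, the ADA (2.2) converges to an agreement, and its limit satisfies
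$$u^{*j}=(Au^*)^j+G^jE(x\mid F_\infty)\quad\text{for every } j .$$

*Proof:* Apply a) and b) with $T_t=T=A$ and $Q^j=G^j$. By (4.3), $G^j\xi^j$ is $F_\infty$-measurable. It therefore equals $E(G^j\xi^j\mid F_\infty)=G^jE(x\mid F_\infty)$. □

Agreement without the additive structure is left open in [1, Sec. V]. In the sense of Definition 2.1, it follows at once from Theorem 1 and Lemma 4.1.

*Corollary 2:* Let A1 and A2 hold, and let (3.2) hold for a random max-norm contraction $\Psi$. Then the general ADA (2.1) converges to an agreement. □

*Remark 4.2:* Left invertibility cannot simply be dropped from c). Take $K=2$, a deterministic schedule, and all operators and initial guesses equal to zero. Let $P1$ observe a nonconstant $x$, and let $P2$ observe only the messages. Then $\xi^1=x$, while $F_\infty$ is trivial. □

## V. Concluding Remarks

Under the hypotheses of Theorem 2, convergence reduces to the inequality (3.3), agreement to the limit $y^i_n\to u^*$, and equality of the estimates to the identity (4.3). Recovering a sender's estimate at a finite time requires knowing exactly which inputs the sender used. In the limit all processors use the same input, so that difficulty disappears.

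This route derives agreement of the estimates from convergence of the decisions. It therefore does not address the interpretation offered in [1, Remark 4.2], according to which the estimates agree independently of the behavior of the decisions. That interpretation is not part of the theorem's statement.

## Appendix

*Lemma A.1:* Let $\zeta$ be a random element of a Banach space $X$, and let $Q$ be a continuous injection of $X$ into a Banach space. If $Q(\zeta)$ is measurable with respect to a $\sigma$-field $H$ containing the null sets, then so is $\zeta$.

*Proof:* Every Borel probability measure on a complete separable metric space is concentrated on a countable union of compact sets [16, Theorem 1.3]. Since $\zeta$ is a.s. separably valued, it lies a.s. in such a union $S$. For closed $C\subset X$, the set $Q(C\cap S)$ is a countable union of compact sets, and hence is Borel. By injectivity,
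$$\{\zeta\in C\cap S\}=\{Q(\zeta)\in Q(C\cap S)\}\in H .$$
This event differs from $\{\zeta\in C\}$ by a null set, and the closed sets generate the Borel $\sigma$-field. □

## References

[1] S. Li and T. Başar, "Asymptotic agreement and convergence of asynchronous stochastic algorithms," *IEEE Trans. Automat. Contr.*, vol. AC-32, no. 7, pp. 612–618, 1987.

[2] D. Chazan and W. Miranker, "Chaotic relaxation," *Linear Algebra Appl.*, vol. 2, pp. 199–222, 1969.

[3] G. M. Baudet, "Asynchronous iterative methods for multiprocessors," *J. Ass. Comput. Mach.*, vol. 25, pp. 226–244, 1978.

[4] D. P. Bertsekas, "Distributed asynchronous computation of fixed points," *Math. Program.*, vol. 27, pp. 107–120, 1983.

[5] R. J. Aumann, "Agreeing to disagree," *Ann. Statist.*, vol. 4, pp. 1236–1239, 1976.

[6] V. Borkar and P. P. Varaiya, "Asymptotic agreement in distributed estimation," *IEEE Trans. Automat. Contr.*, vol. AC-27, pp. 650–655, 1982.

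[7] J. N. Tsitsiklis and M. Athans, "Convergence and asymptotic agreement in distributed decision problems," *IEEE Trans. Automat. Contr.*, vol. AC-29, pp. 42–50, 1984.

[8] D. P. Bertsekas and J. N. Tsitsiklis, *Parallel and Distributed Computation: Numerical Methods*. Englewood Cliffs, NJ: Prentice-Hall, 1989.

[9] A. Frommer and D. B. Szyld, "On asynchronous iterations," *J. Comput. Appl. Math.*, vol. 123, pp. 201–216, 2000.

[10] P. Spiteri, J.-C. Miellou, and D. El Baz, "Perturbation of parallel asynchronous linear iterations by floating point errors," *Electron. Trans. Numer. Anal.*, vol. 13, pp. 38–55, 2002.

[11] A. Bernstein and E. Dall'Anese, "Asynchronous and distributed tracking of time-varying fixed points," arXiv:1804.09768, 2018.

[12] H. R. Feyzmahdavian and M. Johansson, "Asynchronous iterations in optimization: New sequence results and sharper algorithmic guarantees," arXiv:2109.04522, 2021, revised 2023.

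[13] E. Mossel and O. Tamuz, "Opinion exchange dynamics," arXiv:1401.4770, 2014.

[14] J. M. Ortega and W. C. Rheinboldt, *Iterative Solution of Nonlinear Equations in Several Variables*. New York: Academic, 1970.

[15] T. Hytönen, J. van Neerven, M. Veraar, and L. Weis, *Analysis in Banach Spaces, Volume I: Martingales and Littlewood–Paley Theory*. Cham: Springer, 2016.

[16] P. Billingsley, *Convergence of Probability Measures*, 2nd ed. New York: Wiley, 1999.
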